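\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vop}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\J}{\mathcal J}
\newcommand{\WW}{\mathbb W}
\newcommand{\LL}{\mathbb L}
\newcommand{\VV}{\mathbb V}
\newcommand{\BB}{\mathbb B}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{\LARGE\bf Spatiotemporal Autoregressions for Areal Compositions with Many Parts}
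\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regional shares of sectors or property types are often recorded in fine classifications, but the likelihood theory for their spatiotemporal autoregression keeps the number $D$ of parts fixed. This paper studies the quasi-maximum likelihood estimator from $n$ regions and $T$ periods when $D$ may grow, the cross-component coefficients are unrestricted, and $n/T$ is arbitrary. Under $4+\eta$ moments, and stability and information conditions that are uniform in $D$, the global maximiser has spectral-norm error of order $\sqrt{D/(nT)}$. This rate is minimax, so uniformly consistent estimation is possible exactly when $D=o(nT)$. Single coefficients are asymptotically normal at rate $\sqrt{nT}$ if $D^2=o(nT)$, and all linear contrasts are if $D^3=o(nT)$. Neither condition can be relaxed. For Gaussian errors, an iterated bootstrap correction restores efficient inference on every contrast for $D=o(nT/\log^2(nT))$.
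\end{abstract}
{\it Keywords: Compositional panels, multivariate spatial autoregression, increasing dimension, minimax rate, bias correction}

\section{Introduction}

The structure of a regional economy is described by shares that sum to one, change over time and respond to the shares of neighbouring regions. \citet{EO} model such data by a multivariate simultaneous autoregression with temporal lags in isometric log-ratio (ilr) coordinates. Their main theorems state that the quasi-maximum likelihood (QML) estimator is consistent as $T\to\infty$, and asymptotically normal at rate $\sqrt T$ if $n/T\to0$ and the score obeys a central limit theorem. The number $D$ of parts is fixed throughout. Since the model has of the order of $D^2$ coefficients, one would like to know how fine a classification a given panel can support.

For a single response, QML theory is due to \citet{Lee04} in the cross-section and to \citet{Yu08} in dynamic panels, where the rate $\sqrt{nT}$ is obtained; \citet{BaiChen} treat short panels with common shocks. Several responses are covered by \citet{YL17,YL19,YL21}, \citet{Zhu20} and \citet{Otto24}, always in fixed number. \citet{GR18} and \citet{Gupta23} let the number of parameters of a univariate spatial autoregression grow slowly. With bounded neighbourhoods, Theorem~3.2 of the latter paper needs the fifth power of the number of spatial parameters to be small relative to the sample size. Read formally for the vectorised compositional model, this asks for $D^9=o(nT)$. \citet{Shi25} allow many responses, but use a factor structure under which the responses are modelled separately. Outside spatial statistics, likelihood theory in increasing dimension includes \citet{Portnoy}, and \citet{KZ21} show that the iterated bootstrap \citep{HM88} gives efficient estimators of smooth functionals from independent normal samples of nearly linear dimension.

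We are not aware of any rate or limit theorem for a growing, unrestricted matrix of contemporaneous cross-component effects. The difficulty is that the criterion need not be concave, and the usual consistency argument controls only the Frobenius error, which diverges once $D^2$ outgrows $nT$. We instead construct a stationary point in the spectral norm and then show that it is the global maximiser. The estimator thereby becomes an analytic function of the sample moments on a ball whose radius does not depend on the dimension. This yields the optimal rate for all $n,T,D$, sharp ranges for asymptotic normality, and a bias correction that works almost up to the limit of consistency.

After a look at the dimensions met in practice (Section~\ref{sec:cases}), we state the model, assumptions and results (Section~\ref{sec:theory}). An explicit design shows that the growth conditions are sharp (Section~\ref{sec:sharp}), and open questions close the paper (Section~\ref{sec:concl}). All proofs are in the Appendix.

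\section{Dimensions of Regional Compositional Panels}\label{sec:cases}

The two case studies of \citet{EO} have opposite shapes. The Berlin property data cover 24 regions and 240 months, and the Spanish business data cover 2793 municipalities and 10 years. Only the first resembles the regime $n/T\to0$. Both use three parts, although the Spanish sectors are aggregates of many activities.

In the results below the panel enters only through the number $N$ of region--period pairs after the initial values, which is 5472 for Berlin and 25137 for Spain. The two thresholds for uncorrected inference, $N^{1/3}$ and $N^{1/2}$, are about 18 and 74 for Berlin, and about 29 and 159 for Spain. These figures ignore constants, but they are of the size of ordinary sector classifications.

\section{Modelling Framework for Compositions with Many Parts}\label{sec:theory}

\subsection{Compositional data and notation}

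Let $p=D-1$ and $N=nT$. A composition $z$ with $D$ positive parts has ilr coordinates $V_D\log z\in\mathbb R^p$, where the rows of $V_D$ are orthonormal and orthogonal to the vector of ones \citep{Egozcue}. The coordinates of the $n$ regions at time $t$ form the rows of the $n\times p$ matrix $Y_t$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\ip AH=\tr(A^\top H)$. The largest absolute row or column sum of $P$ is $\|P\|_\Sigma$; this norm is submultiplicative and dominates $\|P\|$. For a linear map $\mathcal A$ between matrix spaces, $\tn{\mathcal A}$ is the smallest $a$ such that $\|\mathcal AH\|\le a\|H\|$ and $\|\mathcal AH\|_F\le a\|H\|_F$ for all $H$. We fix $K\ge1$ and $\eta\in(0,1)$. All constants $c,C>0$ and all radii $r,r_0,r_1,r_2$ depend only on $K$ and $\eta$. Everything else may change with $(n,T,p)$.

\subsection{Dynamic panel model and QML estimation}

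The model is
\begin{equation}\label{eq:model}
Y_t=WY_t\Psi+\sum_{\ell=1}^LY_{t-\tau_\ell}\Pi_\ell+X_tB+E_t,\qquad t=1,\dots,T,
\end{equation}
with a known $n\times n$ weight matrix $W$, lags $\tau_\ell\ge1$, $n\times q$ regressor matrices $X_t$ and given initial values. The rows of $E_t$ have precision matrix $\Omega$. \citet{EO} take $\Omega=\sigma^{-2}I_p$; we also allow a general $\Omega$. A coordinate-specific regressor contributes $p$ columns to $X_t$ and a diagonal block to $B$.

Stack the periods into matrices $Y,X,E$ with $N$ rows. Let $\WW=I_T\otimes W$, and let $\LL$ shift by one period, inserting zeros. The $\ell$-th lagged response is $\LL^{\tau_\ell}Y+Y^0_\ell$, where $Y^0_\ell$ holds initial values. Let $Z$ collect the lagged responses and $X$, and put $V=(\WW Y,Z)$. Then $Y=V\Gamma+E$, where $\Gamma$ stacks $\Psi,\Pi_1,\dots,\Pi_L,B$. Define
\[
\theta=\binom{\Gamma}{\Omega},\quad \Phi=\binom{I_p}{-\Gamma},\quad S(\Psi)=I_{np}-\Psi^\top\otimes W,\quad U=(Y,V),\quad \hat M=\frac{U^\top U}N .
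\]
Up to a constant, the Gaussian quasi log-likelihood is $N\ell(\theta,\hat M)$, where
\begin{equation}\label{eq:ell}
\ell(\theta,M)=\frac1n\log|\det S(\Psi)|+\frac12\log\det\Omega-\frac12\tr(\Phi\Omega\Phi^\top M).
\end{equation}
The QML estimator $\hat\theta$ is any measurable global maximiser of $\ell(\cdot,\hat M)$ over a set $\Theta$. The true value is $\theta_0$, and we put $M_0=\E\hat M$ and $Q(\theta)=\ell(\theta,M_0)$.

\begin{assumption}\label{a:err}
$E=\mathcal EO\Omega_0^{-1/2}$, where $O$ is a non-random orthogonal matrix. The entries of $\mathcal E$ are independent, with mean zero, variance one and $(4+\eta)$-th absolute moments at most $K$.
\end{assumption}

The factor $O$ makes the condition independent of the ilr basis. Independence across regions is the usual condition \citep{Lee04,Yu08}, and it is stronger than the absence of correlation assumed by \citet{EO}. On the other hand, their moment bound applies to the norm of the whole error vector, and read literally it keeps $np$ bounded.

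\begin{assumption}\label{a:des}
$W$ and $X^+=(X,Y_1^0,\dots,Y_L^0)$ are non-random, with $\|W\|_\Sigma\le K$ and $\|X^+\|\le K\sqrt N$. Moreover, $L\le K$ and $q\le Kp$.
\end{assumption}

Regressors that are independent of the errors are handled by conditioning. Temporal stability is needed only at the true value. Let $\mathcal S_\theta Y=Y-\WW Y\Psi-\sum_\ell\LL^{\tau_\ell}Y\Pi_\ell$.

\begin{assumption}\label{a:stab}
The inverse of $\mathcal S_{\theta_0}$ exists and can be written as $Y\mapsto\sum_jP_jYG_j$, with $\sum_j\|P_j\|_\Sigma\|G_j\|\le K$.
\end{assumption}

For bounded $p$ this says that the space-time multiplier has bounded absolute row and column sums. For any $p$, the Neumann series shows that it holds if $\sup_j\|W^j\|_\Sigma$ is bounded and $\|\Psi_0\|+\sum_\ell\|\Pi_{\ell,0}\|$ stays below a constant smaller than one. For a row-standardised symmetric contiguity matrix, $\|W^j\|_\Sigma$ is at most the ratio of the largest to the smallest number of neighbours.

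\begin{assumption}\label{a:par}
$\Theta$ is a compact subset of a linear space $\VV$ in which $\Omega$ is symmetric and $\Psi$ varies freely. The orthogonal projection $\mathcal P$ onto $\VV$ has $\tn{\mathcal P}\le K$. All $\theta\in\VV$ with $\|\theta-\theta_0\|\le1/K$ lie in $\Theta$. On the set $\Theta^+$ of points of $\VV$ within spectral distance $1/K$ of $\Theta$,
\[
\|\theta\|\le K,\qquad \Omega\succeq I_p/K,\qquad \|S(\Psi)^{-1}\|\le K .
\]
\end{assumption}

The space $\VV$ can impose a scalar or diagonal $\Omega$ and diagonal blocks in $B$. Next we need identification.

\begin{assumption}\label{a:id}
$Q(\theta_0)-Q(\theta)\ge\|\theta-\theta_0\|_F^2/K$ for all $\theta\in\Theta^+$.
\end{assumption}

Some such condition must be added to Theorem~3.1 of \citet{EO}, even in fixed dimension. Take a symmetric $W$, Gaussian errors with scalar variance, $p=2$, $B_0=0$, $\Pi_{\ell,0}=0$ and a small skew-symmetric $\Psi_0\neq0$. Then $S(\pm\Psi_0)^\top S(\pm\Psi_0)=I+\Psi_0\Psi_0^\top\otimes W^2$, so $\Psi_0$ and $-\Psi_0$ give the same law. Their proof passes from orthogonality of $S(\Psi)S(\Psi_0)^{-1}$ to $\Psi=\Psi_0$, and this step fails here.

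Let $s$ be the gradient of $\ell(\cdot,\hat M)$ at $\theta_0$ within $\VV$, and define the operators $\J=-\nabla^2Q(\theta_0)$ and $\mathcal I=N\Var(s)$ on $\VV$. Assumption~\ref{a:id} gives $\|\J^{-1}A\|_F\le K\|A\|_F$. The finer results use the same bound in the spectral norm.

\begin{assumption}\label{a:inf}
$\|\J^{-1}A\|\le K\|A\|$ for all $A\in\VV$.
\end{assumption}

For bounded $p$ this adds nothing. The next result verifies the last two assumptions uniformly in $p$. Let $\bar V$ be obtained from $V$ by replacing each $WY_t$ with its conditional expectation given the past.

\begin{proposition}\label{p:prim}
Let Assumptions~\ref{a:err}--\ref{a:par} hold, with $\Gamma$ unrestricted and $\Omega$ either scalar or unrestricted. Suppose that one of the following holds:
\begin{enumerate}
\item[(W)] $\|a_0I_n+a_1W+a_2W^\top+a_3W^\top W\|_F^2\ge n\|a\|^2/K$ for all $a\in\mathbb R^4$, and $\E Z^\top Z\succeq NI/K$;
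\item[(V)] $\E\bar V^\top\bar V\succeq NI/K$.
\end{enumerate}
Then Assumption~\ref{a:id} holds with $K$ replaced by some $C$. The same is true of Assumption~\ref{a:inf} if, in addition, $W$ has real eigenvalues and $\Psi_*=\Omega_0^{-1/2}\Psi_0\Omega_0^{1/2}$ satisfies
\begin{equation}\label{eq:normal}
\Psi_*\Psi_*^\top-\Psi_*^\top\Psi_*=N_1+N_2,\qquad \|N_1\|\le c_*,\quad\|N_2\|_F\le K,
\end{equation}
where $c_*>0$ depends only on $K$.
\end{proposition}

Conditions (W) and (V) are uniform versions of familiar ways to identify spatial models, through the covariance and through the conditional mean; compare \citet{YL17} and \citet{Nishii}. Condition (V) allows a symmetric $W$. Row-standardised symmetric contiguity matrices have real eigenvalues. Up to the value of $K$, condition \eqref{eq:normal} covers every normal $\Psi_*$, perturbed by any matrix of bounded Frobenius norm and by any matrix of small spectral norm. It concerns the true value only and is not imposed in estimation.

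We can now state the main result. Put $\epsilon=\min\{1,\sqrt{p/N}\}$ and $\Theta_r=\{\theta\in\VV:\|\theta-\theta_0\|<r\}$. A subscript $\theta$ means that the data are generated at $\theta$, with $\mathcal E$, $O$, $W$ and $X^+$ unchanged.

\begin{theorem}\label{t:rate}
Under Assumptions~\ref{a:err}--\ref{a:id} there are $r,c,C>0$ such that the following hold for all $n,T,p$.
\begin{enumerate}
\item[(a)] $\sup_{\theta\in\Theta_r}\E_\theta\,p^{-1/2}\|\hat\theta-\theta\|_F\le C\epsilon$.
\item[(b)] If Assumption~\ref{a:inf} also holds, then the maximiser is unique with probability at least $1-C\epsilon$, and
\[
\sup_{\theta\in\Theta_r}\E_\theta\|\hat\theta-\theta\|\le C\epsilon .
\]
\item[(c)] For Gaussian errors, every estimator $\bar\Psi$ satisfies
\[
\sup_{\theta\in\Theta_r}\Prob_\theta\big(p^{-1/2}\|\bar\Psi-\Psi\|_F\ge c\epsilon\big)\ge1/8 .
\]
\end{enumerate}
\end{theorem}

Since $p^{-1/2}\|\cdot\|_F\le\|\cdot\|$, part (c) matches both upper bounds. In either norm, uniformly consistent estimation is thus possible if and only if $D=o(nT)$, and the QML estimator then achieves it. Either $n$ or $T$ may stay fixed, and the number of coefficients may be almost as large as $(nT)^2$.

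For inference, consider a sequence of models with $N\to\infty$ and any sequence of non-random contrasts $A\in\VV$ with $\|A\|_F=1$. Put $v^2=\ip A{\J^{-1}\mathcal I\J^{-1}A}$.

\begin{theorem}\label{t:clt}
Let Assumptions~\ref{a:err}--\ref{a:id} hold, let the largest Euclidean norm of a row of $X^+$ be $o(\sqrt N)$, and let $\liminf v>0$. Suppose that either (i) $p^4=o(N)$, or (ii) Assumption~\ref{a:inf} holds and
\begin{equation}\label{eq:growth}
\|A\|_*^2\,p^2=o(N).
\end{equation}
Then $\sqrt N\,\ip A{\hat\theta-\theta_0}/v\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

A single entry of $\Psi$ has $\|A\|_*=1$, and always $\|A\|_*^2\le p$. Hence \eqref{eq:growth} holds for single coefficients if $D^2=o(nT)$, and for all contrasts if $D^3=o(nT)$. The row condition holds if the entries of $X^+$ are bounded. The central limit theorem for the score is part of the proof and is not assumed.

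Beyond \eqref{eq:growth} the bias matters. We remove it with the bootstrap chain of \citet{KZ21}. Let $\hat\theta^{(0)}=\hat\theta$, and let $\hat\theta^{(j+1)}$ be the QML estimate from a Gaussian panel simulated from \eqref{eq:model} at $\hat\theta^{(j)}$. Define
\begin{equation}\label{eq:boot}
\check\theta_k=\sum_{j=0}^k(-1)^j\binom{k+1}{j+1}\E\big(\hat\theta^{(j)}\mid\hat\theta\big).
\end{equation}

\begin{theorem}\label{t:boot}
Let Assumptions~\ref{a:err}--\ref{a:inf} hold with Gaussian errors, so that $v^2=\ip A{\J^{-1}A}$, and let $p=o(N)$.
\begin{enumerate}
\item[(a)] $\sqrt N\,\ip A{\hat\theta-\E\hat\theta}/v\xrightarrow{d}\mathcal N(0,1)$, and $\|\E\hat\theta-\theta_0\|=O(p/N)$.
\item[(b)] If $p=o(N/\log^2N)$ and $k=\lceil\log N\rceil$, then
\[
\sqrt N\,\ip A{\check\theta_k-\theta_0}/v\xrightarrow{d}\mathcal N(0,1).
\]
If $p\le N^{1-\gamma}$ for a fixed $\gamma\in(0,1/2]$, the same holds for any fixed $k\ge2/\gamma$.
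\end{enumerate}
In $v$, the operator $\J$ may be replaced by the negative Hessian of $\ell(\cdot,\hat M)$ at $\hat\theta$.
\end{theorem}

Here $v^2/N$ is the Cram\'er--Rao bound. One corrected estimator serves all contrasts, whatever their nuclear norm. For functionals of the mean of independent data, a range with the same squared logarithm is reached by \citet{CK26} through sample splitting.

\subsection{Consequences for effects on the simplex}

A change of ilr basis acts by orthogonal matrices, so the error bounds and growth conditions do not depend on the basis. The effect of one log-ratio in the neighbourhood on another log-ratio at home is a contrast of rank one. The average own effect $\tr(\Psi)/p$ has full rank.

\citet{EO} obtain direct and spillover effects on the shares by multiplying blocks of $S(\Psi)^{-1}$ by the Jacobian of the inverse ilr map. At shares $z$ this Jacobian is $(\diag z-zz^\top)V_D^\top$, of norm at most one. Also $\|S(\hat\Psi)^{-1}-S(\Psi_0)^{-1}\|\le K^3\|\hat\Psi-\Psi_0\|$. By Theorem~\ref{t:rate}(b), these effects are estimated with error $O_p(\sqrt{D/(nT)})$, simultaneously over all pairs of regions, unit shocks and reference compositions.

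\section{Sharpness of the Growth Conditions}\label{sec:sharp}

Consider one lag $\tau_1=1$, no regressors, $Y_0=0$, $T\ge2$, Gaussian errors and $\Omega=\sigma^{-2}I_p$. Let $\Gamma$ be unrestricted, with $\Gamma_0=0$ and $\sigma_0=1$, and let $\Theta$ be a spectral ball of small fixed radius about $\theta_0$. Let $W$ have zero diagonal, real eigenvalues and $\|W\|_\Sigma\le K$, and let it satisfy the first part of (W). Since $\E Z^\top Z=n(T-1)I_p$, Proposition~\ref{p:prim} shows that all six assumptions hold for every $p$. With $w_{ab}=n^{-1}\tr\{(W^\top)^aW^b\}$, define
\[
\beta=\frac1{(w_{11}+w_{02})^2}\left(\frac{w_{02}w_{03}}{w_{11}-w_{02}}-w_{12}\right).
\]

\begin{proposition}\label{p:sharp}
In this design, let $p\to\infty$ and $p=o(N)$. Then
\[
\big\|\E\hat\Psi-\beta\,(p/N)\,I_p\big\|=o(p/N).
\]
Let $\ip A\theta=m^{-1/2}\sum_{j\le m}\Psi_{jj}$ with $1\le m\le p$, so that $\|A\|_*^2=m$. If $\liminf|\beta|>0$, the conclusion of Theorem~\ref{t:clt} holds if and only if \eqref{eq:growth} holds.
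\end{proposition}

For an example, let the map consist of disjoint copies of four regions with borders $12$, $13$, $23$ and $14$, and let $W$ be row-standardised. The entries $(2,4)$, $(1,1)$, $(2,3)$ and $(1,4)$ show that $I,W,W^\top,W^\top W$ are linearly independent. Here $w_{11}=7/12$, $w_{02}=11/24$, $w_{03}=1/8$ and $w_{12}=19/144$, so $\beta=188/625$. If $D^2/(nT)\to\infty$ and $D=o(nT)$, the estimator is consistent, yet the usual test of the true hypothesis $\Psi_{11}=0$ rejects with probability tending to one.

\section{Conclusion}\label{sec:concl}

The size of a composition that a spatial panel can support is governed by $nT$. The QML estimator is rate optimal throughout the range $D=o(nT)$ in which consistent estimation is possible. Its normal approximation breaks down much earlier, and in the Gaussian model the cause is a bias that can be removed.

Some questions remain open. We do not know whether Assumption~\ref{a:inf} follows from the others without a condition such as \eqref{eq:normal}. Theorem~\ref{t:boot} is proved only for Gaussian errors, and it leaves a gap of a squared logarithm. Regional fixed effects and merely predetermined regressors are not covered, and the finite-sample behaviour of the correction has not been studied numerically.

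\section*{Appendix}

\subsection*{Auxiliary results}

We use the following published facts.
\begin{enumerate}
\item[(F1)] Let $G$ be a non-random $a\times b$ matrix. Let $\mathcal E_1$ be $b\times d$, with independent centred entries whose $(4+\eta)$-th absolute moments are at most $K$. Then $\E\|G\mathcal E_1\|\le C\|G\|(\sqrt a+\sqrt d)$ \citep[Theorem~1.1]{Ver11}.
\item[(F2)] For a standard Gaussian vector $e$, $|e^\top He-\tr H|\le C(\|H\|_F\sqrt u+\|H\|u)$ with probability at least $1-2\exp(-u)$ \citep{RV13}.
\item[(F3)] For such $e$ and locally Lipschitz $f$, $\Var f(e)\le\E\|\nabla f(e)\|^2$ \citep[Section~3.7]{BLM}.
\end{enumerate}
For $e=\vop\mathcal E$, expanding the square gives $\Var(e^\top He)\le C\|H\|_F^2$ under Assumption~\ref{a:err}.

Matrix spaces are complexified where needed. Transposes are then taken without conjugation, and $\tn{\cdot}$ changes by at most a factor two. Balls refer to the spectral norm, and $\BB(r)$ is the complex version of $\Theta_r$. We call a matrix-valued map $f$ on a complex ball of radius at least $c$ \emph{regular} if it is holomorphic and $\|f\|+\tn{\partial f}\le C$, where $\partial f$ is the derivative. Since $\|AHB\|_F\le\|A\|\|H\|_F\|B\|$, regularity is preserved by sums, products, transposes and bounded inverses. Cauchy's inequality on complex lines gives, on the concentric ball of half the radius,
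\begin{equation}\label{eq:cauchy}
\tn{\partial f(x)-\partial f(y)}\le C\|x-y\| .
\end{equation}
On that ball it also bounds the spectral norm of the Taylor remainder of order $j=1,2$ about the centre $x_0$ by $C\|x-x_0\|^{j+1}$.

Put $\Xi=(\mathcal E,X^+)$, which has at most $Cp$ columns, and
\[
\Delta(P)=N^{-1}(\Xi^\top P\Xi-\E\Xi^\top P\Xi).
\]

\begin{lemma}\label{l:quad}
Under Assumptions~\ref{a:err} and \ref{a:des}, let $p\le N$ and $\|P\|\le1$. Then $\E\|\Delta(P)\|\le C\epsilon$. For Gaussian errors, $(\E\|\Delta(P)\|^m)^{1/m}\le C\sqrt{(p+m)/N}$ for $1\le m\le N$.
\end{lemma}

\begin{proof}
By (F1), the two blocks of $\Xi^\top P\Xi$ that are linear in $\mathcal E$ have expected norm at most $C\sqrt{Np}$, and $\E\|\mathcal E\|\le C\sqrt N$. Each diagonal entry of $\mathcal E^\top P\mathcal E$ has variance at most $CN$. The centred diagonal part therefore has expected norm at most $C\sqrt{Np}$.

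The off-diagonal part has mean zero. It equals four times the average, over all $I\subset\{1,\dots,p\}$, of the block $\mathcal E_I^\top P\mathcal E_{I^c}$ padded with zeros, where $\mathcal E_I$ consists of the columns in $I$. Conditioning on $\mathcal E_I$ and using (F1) bounds the expected norm of this block by $C\sqrt p\,\E\|\mathcal E\|\le C\sqrt{Np}$.

In the Gaussian case let $x,y$ be unit vectors. Then $Nx^\top\Delta(P)y$ is the sum of a centred quadratic form, with $\|H\|\le1$ and $\|H\|_F\le\sqrt N$, and a centred normal variable of variance at most $CN$. Apply (F2) and a union bound over $1/4$-nets of size $\exp(Cp)$. This gives $N\|\Delta(P)\|\le C(\sqrt{N(p+u)}+p+u)$ with probability at least $1-\exp(-u)$. Integrating this tail finishes the proof.
\end{proof}

Let $U(\theta)$ and $\hat M(\theta)$ be computed from the data generated at $\theta$ with the same $\mathcal E$, and let $M(\theta)=\E\hat M(\theta)$.

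\begin{lemma}\label{l:mom}
Under Assumptions~\ref{a:err}--\ref{a:par}, these maps extend holomorphically to a ball $\BB(r_0)$, on which $M$ is regular and
\begin{equation}\label{eq:rep}
U(\theta)=\sum_\alpha P_\alpha\Xi G_\alpha(\theta),\qquad\|P_\alpha\|_\Sigma\le1,\qquad\sum_\alpha g_\alpha\le C .
\end{equation}
Here $P_\alpha$ and $G_\alpha$ are non-random and $g_\alpha=\sup(\|G_\alpha\|+\tn{\partial G_\alpha})$. There is a random variable $\zeta$, depending only on $\mathcal E$, with
\[
\sup_{\BB(r_0)}\big(\|\hat M-M\|+\tn{\partial\hat M-\partial M}\big)\le\zeta .
\]
If $p\le N$, then $\zeta$ satisfies the moment bounds of Lemma~\ref{l:quad}.
\end{lemma}

\begin{proof}
Take $r_0=1/(4K^2)$. We have $Y(\theta)=\mathcal S_\theta^{-1}(\Xi G(\theta))$, where $G(\theta)$ stacks $O\Omega^{-1/2},B,\Pi_1,\dots,\Pi_L$. This map is regular, because $\Omega^{-1/2}=\frac2\pi\int_0^\infty(\Omega+u^2I)^{-1}du$ and the integrand has norm at most $(u^2+1/(2K))^{-1}$. Insert Assumption~\ref{a:stab} into
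\[
\mathcal S_\theta^{-1}=\sum_{m\ge0}\{\mathcal S_{\theta_0}^{-1}(\mathcal S_{\theta_0}-\mathcal S_\theta)\}^m\mathcal S_{\theta_0}^{-1}.
\]
The $m$-th term is a sum of maps $Y\mapsto PY\tilde G(\theta)$. Each $\tilde G$ is a product of matrices $G_j$ and $m$ blocks of $\theta-\theta_0$, and $P$ does not depend on $\theta$. The sum of $\|P\|_\Sigma\sup(\|\tilde G\|+\tn{\partial\tilde G})$ over these maps is at most $K(2K^2r_0)^m(1+m/r_0)$, which is summable in $m$. After rescaling, this gives \eqref{eq:rep} for $Y(\theta)$. The other blocks of $U(\theta)$ arise by multiplying by $\WW$ or $\LL^{\tau_\ell}$ and adding columns of $X^+$.

Now $\hat M=N^{-1}\sum_{\alpha,\alpha'}G_\alpha^\top\Xi^\top P_\alpha^\top P_{\alpha'}\Xi G_{\alpha'}$. As $\|\E\Xi^\top P\Xi\|\le CN\|P\|$, the map $M$ is regular. Take $\zeta=\sum_{\alpha,\alpha'}g_\alpha g_{\alpha'}\|\Delta(P_\alpha^\top P_{\alpha'})\|$ and use Minkowski's inequality.
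\end{proof}

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $W$. Put $R_i=\lambda_i(I_p-\lambda_i\Psi)^{-1}$ and $g(\Psi)=n^{-1}\sum_iR_i$. Since $\det S(\Psi)=\prod_i\det(I_p-\lambda_i\Psi)$, the gradient of \eqref{eq:ell} at a symmetric $M$ is
\begin{equation}\label{eq:F}
F(\theta,M)=\mathcal P\begin{pmatrix}(M_{VY}-M_{VV}\Gamma)\Omega-\binom{g(\Psi)^\top}{0}\\[1mm] \frac12\Omega^{-1}-\frac12\Phi^\top M\Phi\end{pmatrix}.
\end{equation}
Applying $S(\Psi)$ to $x\otimes y$, with $y$ an eigenvector of $W$, shows that $\|(I_p-\lambda_i\Psi)^{-1}\|\le\|S(\Psi)^{-1}\|$. Hence $F$ is regular on a ball about $(\theta_0,M_0)$, where a pair is normed as a block-diagonal matrix.

The map $M(\theta)$ depends on the errors only through their first two moments. For real $\theta\in\Theta_{r_0}$, the quantity
\begin{equation}\label{eq:KL}
N\{\ell(\theta,M(\theta))-\ell(\theta',M(\theta))\}
\end{equation}
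is therefore the Kullback--Leibler divergence between the Gaussian models at $\theta$ and $\theta'$. It is non-negative, so $F(\theta,M(\theta))=0$.

The next lemma is the central step. It shows that a stationary point close to $\theta_0$ in the spectral norm is the global maximiser, even when its Frobenius distance from $\theta_0$ is large.

\begin{lemma}\label{l:glob}
Under Assumptions~\ref{a:err}--\ref{a:id} there is $r_1>0$ with the following property. Let $\tilde\theta\in\VV$ and the symmetric matrix $M$ be real, with $\|\tilde\theta-\theta_0\|\le r_1$, $\|M-M_0\|\le r_1$ and $F(\tilde\theta,M)=0$. Then
\[
\ell(\tilde\theta,M)-\ell(\theta,M)\ge\|\theta-\tilde\theta\|_F^2/(2K)\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
Let $r_1\le1/K$ and $H=\theta-\tilde\theta$. For $u\in[0,1]$ put $\theta_u=\theta_0+u(\tilde\theta-\theta_0)$ and $M_u=M_0+u(M-M_0)$. Both $\theta_u$ and $\theta_u+H=\theta-(1-u)(\tilde\theta-\theta_0)$ lie in $\Theta^+$. Define
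\[
d(u)=\ell(\theta_u,M_u)+\ip{F(\theta_u,M_u)}H-\ell(\theta_u+H,M_u).
\]
Then $d(0)\ge\|H\|_F^2/K$ by Assumption~\ref{a:id}, and $d(1)$ is the quantity to be bounded. It suffices to show that $|d'(u)|\le Cr_1\|H\|_F^2$.

Write $H_\Phi$, $H_\Omega$ and $H_\Psi$ for the increments of $\Phi$, $\Omega$ and $\Psi$. The trace term of \eqref{eq:ell} contributes
\[
\tfrac12\tr\{(H_\Phi\Omega_uH_\Phi^\top+2\Phi_uH_\Omega H_\Phi^\top+H_\Phi H_\Omega H_\Phi^\top)M_u\}
\]
to $d(u)$. Each term of its derivative has two factors from $H$, which we bound in the Frobenius norm, and one factor of spectral norm at most $r_1$. The other factors have bounded spectral norm, since $\|H\|\le2K$.

For the first term of \eqref{eq:ell}, put $S_u=S(\Psi_u)$ and $S_H=-H_\Psi^\top\otimes W$. Its contribution is $n^{-1}\{\log|\det S_u|+\tr(S_u^{-1}S_H)-\log|\det(S_u+S_H)|\}$. Applying the resolvent identity twice, we find the derivative
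\[
-n^{-1}\tr\{S_u^{-1}S_H(S_u+S_H)^{-1}S_HS_u^{-1}\dot S_u\}.
\]
The inverses have norm at most $K$, while $\|\dot S_u\|\le Kr_1$ and $\|S_H\|_F^2\le nK^2\|H\|_F^2$. This gives the required bound. The term $\frac12\log\det\Omega$ is treated in the same way, with $\Omega_u,H_\Omega$ in place of $S_u,S_H$.
\end{proof}

\begin{lemma}\label{l:phi}
Under Assumptions~\ref{a:err}--\ref{a:inf} there is a regular map $\phi$ on a ball $\|M-M_0\|<r_2$ of complex symmetric matrices such that, for real $M$, $\phi(M)$ is the unique maximiser of $\ell(\cdot,M)$ over $\Theta$. Moreover, $\partial\phi(M_0)[\hat M-M_0]=\J^{-1}s$.
\end{lemma}

\begin{proof}
We have $\tn{\J^{-1}}\le C$. By \eqref{eq:cauchy} there is $r'\in(0,r_1]$, depending only on $K$, such that the derivative of $\theta\mapsto\theta+\J^{-1}F(\theta,M)$ has $\tn{\cdot}\le1/2$ when $\|\theta-\theta_0\|\le r'$ and $\|M-M_0\|\le r'$. This map moves $\theta_0$ by at most $C\|M-M_0\|$. For small $r_2\le r'$ it is thus a contraction of the ball $\|\theta-\theta_0\|\le r'$ into itself.

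Its fixed point $\phi(M)$ is a uniform limit of holomorphic iterates started at $\theta_0$. It is therefore holomorphic, and real for real $M$. The bound on the derivative gives $\tn{(\partial_\theta F)^{-1}}\le2\tn{\J^{-1}}$, so $\partial\phi=-(\partial_\theta F)^{-1}\partial_MF$ is bounded. Lemma~\ref{l:glob} gives the maximising property. Finally, $F$ is affine in $M$, so $\partial_MF(\theta_0,M_0)[\hat M-M_0]=F(\theta_0,\hat M)=s$.
\end{proof}

\subsection*{Proofs of the theorems}

Fix $r\le\min(r_0,r_1)$ so small that, on $\BB(r)$, we have $\|M(\theta)-M_0\|\le r_1$ and all pairs $(\theta',M(\theta))$ lie in the ball where $F$ is regular. Under Assumption~\ref{a:inf} we also require $\|M(\theta)-M_0\|\le r_2/4$. In that case Lemma~\ref{l:glob} gives $\phi(M(\theta))=\theta$ on $\Theta_r$, and the identity theorem extends this to $\BB(r)$.

\begin{proof}[Proof of Theorem~\ref{t:rate}]
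As $\Theta$ is bounded, we may assume $p\le N$ in (a) and (b).

\step{Step 1: Frobenius norm.}
Let $\theta\in\Theta_r$ generate the data. Apply Lemma~\ref{l:glob} at $(\theta,M(\theta))$ and use $\ell(\hat\theta,\hat M(\theta))\ge\ell(\theta,\hat M(\theta))$. This gives
\[
\frac{\|\hat\theta-\theta\|_F^2}{2K}\le\frac12\big|\ip{\hat\Phi\hat\Omega\hat\Phi^\top-\Phi\Omega\Phi^\top}{\hat M(\theta)-M(\theta)}\big|\le C\|\hat\theta-\theta\|_F\sqrt p\,\zeta .
\]
Thus $\|\hat\theta-\theta\|_F\le C\sqrt p\,\zeta$, and (a) follows from Lemma~\ref{l:mom}.

\step{Step 2: Spectral norm.}
If $\zeta<r_2/4$, the maximiser is unique, and $\hat\theta-\theta=\phi(\hat M(\theta))-\phi(M(\theta))$ has norm at most $C\zeta$. Otherwise $\|\hat\theta-\theta\|\le2K\le C\zeta$. Lemma~\ref{l:mom} and Markov's inequality give (b).

\step{Step 3: Lower bound.}
We adapt Assouad's method \citep[Chapter~2]{Tsy}. By Taylor's formula and the regularity of $F$, the divergence \eqref{eq:KL} is at most $CN\|\theta-\theta'\|_F^2$ on $\Theta_r$. Let $\omega$ be uniform on $\{-1,1\}^{p\times p}$. By (F1) there is a constant $a$ with $\Prob(\|\omega\|>a\sqrt p)\le1/56$. Let $\pi$ be the Frobenius projection onto the convex set $\{\|H\|\le a\}$, which is $1$-Lipschitz. Replace the block $\Psi_0$ of $\theta_0$ by
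\[
\Psi_\omega=\Psi_0+c\epsilon\,\pi(\omega/\sqrt p).
\]
For small $c$ all these parameters lie in $\Theta_r$. If two sign matrices differ in one entry, their models have divergence at most $4CNc^2\epsilon^2/p\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Estimate $\omega$ by the signs of $\bar\Psi-\Psi_0$. Under the uniform prior each sign is wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. With probability at least $1/7-1/56=1/8$ we have in addition $\pi(\omega/\sqrt p)=\omega/\sqrt p$. On that event $\|\bar\Psi-\Psi_\omega\|_F^2\ge pc^2\epsilon^2/8$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
In both cases $p=o(N)$ and $\zeta=O_p(\sqrt{p/N})$.

\step{Step 1: Linearisation.}
In case (ii), Lemma~\ref{l:phi} gives $\|\hat\theta-\theta_0-\J^{-1}s\|\le C\zeta^2$ when $\zeta<r_2/2$. In case (i), $\|\hat\theta-\theta_0\|_F\le C\sqrt p\,\zeta=o_p(1)$. With probability tending to one, $\hat\theta$ is then an interior point and $F(\hat\theta,\hat M)=0$, so \eqref{eq:cauchy} gives $\|s-\J(\hat\theta-\theta_0)\|_F\le Cp\zeta^2$. The error in the contrast is $O_p(\|A\|_*p/N)$ in case (ii) and $O_p(p^2/N)$ in case (i). Hence
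\[
\ip A{\hat\theta-\theta_0}=\ip A{\J^{-1}s}+o_p(N^{-1/2}).
\]

\step{Step 2: The linear term.}
By the Frobenius bounds on $\J^{-1}$ and $\partial_MF$, we have $\ip A{\J^{-1}s}=\ip{A_1}{\hat M-M_0}$ with $\|A_1\|_F\le C$. By \eqref{eq:rep}, $N\ip{A_1}{\hat M}$ is a sum of terms $\ip{\tilde A}{\Xi^\top P\Xi}$ with $\|P\|_\Sigma\le1$ and $\sum\|\tilde A\|_F\le C$. Partition $\tilde A$ in the same way as $\Xi$. In $e=\vop\mathcal E$, such a term has quadratic part $e^\top(\tilde A_{11}\otimes P)e$ and linear part $\ip{PX^+\tilde A_{12}^\top+P^\top X^+\tilde A_{21}}{\mathcal E}$. Summing, we obtain
\[
N\ip A{\J^{-1}s}=e^\top He-\tr H+b^\top e,
\]
with $H$ symmetric and
\[
\|H\|\le C,\qquad\|H\|_F^2+\|b\|^2\le CN,\qquad\max_i|b_i|=o(\sqrt N).
\]
The last bound uses $\|P\|_\Sigma\le1$ and the row condition. The variance of this form is $Nv^2$.

\step{Step 3: Central limit theorem.}
We use the martingale decomposition of \citet{KP01}. Their theorem does not apply directly, because $e$ has $Np$ entries while the variance is of order $N$. Let $H_-$ be the strictly lower triangular part of $H$, and $\xi=H_-e$. The form is the sum of the martingale differences $d_i=H_{ii}(e_i^2-1)+e_i(b_i+2\xi_i)$. Put $a_i^2=b_i^2+\sum_jH_{ij}^2$ and $\nu=2+\eta/2$. Since $\E\xi_i^4\le Ca_i^4$,
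\[
\sum_i\E|d_i|^\nu\le C\sum_ia_i^\nu\le CN\max_ia_i^{\nu-2}=o(N^{\nu/2}).
\]
The sum of the conditional variances equals a constant plus $4\|\xi\|^2+4y^\top\xi$, where $y_i=b_i+H_{ii}\E e_i^3$. Repeated halving of the index set writes $H_-$ as a sum of $\lceil\log_2(Np)\rceil$ matrices, each made of submatrices of $H$ on disjoint rows and columns. So $\|H_-\|\le C\log N$, and the sum of the conditional variances has variance at most
\[
C\big(\|H_-^\top H_-\|_F^2+\|H_-^\top y\|^2\big)\le CN\log^2N=o(N^2).
\]
After division of the $d_i$ by $\sqrt Nv$, the conditional variances thus sum to $1+o_p(1)$ and Lyapunov's condition holds. The martingale central limit theorem \citep[Corollary~3.1]{HH} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:boot}]
The likelihood is exact, so $\mathcal I=\J$ and $c\le v\le C$. Steps 2 and 3 of the previous proof give $\sqrt N\ip A{\J^{-1}s}/v\xrightarrow{d}\mathcal N(0,1)$. The row condition is not needed here, since a rotation of the Gaussian vector $e$ makes all $b_i$ equal.

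Let $\delta=C_0\max(\sqrt{p/N},N^{-1/4})$ and $\mathcal G=\{\zeta\le\delta\}$. For large $C_0$, the moment bound with $m=\sqrt N$ gives $\Prob(\mathcal G^c)\le\exp(-\sqrt N)$. We take $N$ so large that $\delta<r_2/4$. Put $f(\theta)=\ip A{\theta-\theta_0}$, so that $|f|\le C\sqrt p$ on $\Theta$ and on $\BB(r)$.

\step{Step 1: Fluctuations.}
Let $h$ be real and smooth on $\Theta_{r/2}$, with $|h|\le C\sqrt p$ and $\sup\|\nabla h-A\|_F=o(1)$. We claim that
\begin{equation}\label{eq:fluct}
h(\hat\theta)=\E[1_{\mathcal G}h(\hat\theta)]+\ip A{\J^{-1}s}+o_p(N^{-1/2}).
\end{equation}
On the convex set of real symmetric $M$ with $\|M-M_0\|\le\delta$, define
\[
\chi(M)=h(\phi(M))-\ip A{\partial\phi(M_0)[M-M_0]} .
\]
By \eqref{eq:cauchy}, $\chi$ has Lipschitz constant $o(1)$ in the Frobenius norm. Let $\pi$ be the Frobenius projection onto this set. By \eqref{eq:rep}, $\mathcal E\mapsto U$ is $C$-Lipschitz in the Frobenius norm. Hence the gradient of $\mathcal E\mapsto\chi(\pi\hat M)$ has norm at most $o(1)\|U\|/N$. Since $\E\|U\|^2=N\E\|\hat M\|\le CN$, (F3) gives $\Var\chi(\pi\hat M)=o(1/N)$.

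On $\mathcal G$ we have $\chi(\pi\hat M)=h(\hat\theta)-\ip A{\J^{-1}s}$. The last term has mean zero and variance $v^2/N$. So $\E\chi(\pi\hat M)$ differs from $\E[1_{\mathcal G}h(\hat\theta)]$ by at most $C\sqrt p\,\Prob(\mathcal G^c)^{1/2}$, and \eqref{eq:fluct} follows.

\step{Step 2: The uncorrected estimator.}
Taking $h=f$ gives the limit in (a), since $\E[1_{\mathcal G^c}f(\hat\theta)]$ is negligible. Let $\theta^{[2]}=\frac12\partial^2\phi(M_0)[\hat M-M_0,\hat M-M_0]$, so that $\|\theta^{[2]}\|\le C\zeta^2$. Then
\[
\|\hat\theta-\theta_0-\J^{-1}s-\theta^{[2]}\|\le C\zeta^3 .
\]
For $\zeta<r_2/2$ this is Taylor's formula. Otherwise the left side is at most $C(1+\zeta+\zeta^2)\le C\zeta^3$. Therefore
\begin{equation}\label{eq:bias}
\|\E\hat\theta-\theta_0-\E\theta^{[2]}\|\le C\epsilon^3,\qquad\|\E\theta^{[2]}\|\le C\epsilon^2,
\end{equation}
which completes (a).

\step{Step 3: A localised bias operator.}
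As in the random homotopies of \citet{KZ21}, we regard the estimator as a random function of the generating parameter. Holomorphy will replace their H\"older estimates. On $\mathcal G$, the map $\hat\phi(\theta)=\phi(\hat M(\theta))$ is holomorphic on $\BB(r)$. For real $\theta$ it is the QML estimate from the data generated at $\theta$. Comparing it with $\phi(M(\theta))=\theta$ by the chain rule, \eqref{eq:cauchy} and Lemma~\ref{l:mom}, we get
\begin{equation}\label{eq:hom}
\|\hat\phi(\theta)-\theta\|+\tn{\partial\hat\phi(\theta)-\mathrm{id}}\le C_1\delta\qquad\text{on }\mathcal G .
\end{equation}
Put $a=r/(2k+2)$, $\BB_j=\BB(r-ja)$ and $\rho=2C_1\delta/a+C_1\delta\le Ck\delta$. Under either condition in (b), $\rho\to0$ and $\rho^{k+1}=o(1/N)$. Define
\[
\mathcal B_*h(\theta)=\E\big[1_{\mathcal G}\{h(\hat\phi(\theta))-h(\theta)\}\big].
\]
Let $j\le k$, and let $h$ be holomorphic on $\BB_j$, with $h$ and $\nabla h$ bounded. Then $\mathcal B_*h$ is holomorphic on $\BB_{j+1}$, and it is real at real points if $h$ is. For $\theta\in\BB_{j+1}$, the point $\theta+z(\hat\phi(\theta)-\theta)$ stays in $\BB_j$ for complex $|z|\le a/(C_1\delta)$. Apply the Schwarz lemma on this disc to $h$ and to $\nabla h$. Together with the chain rule and \eqref{eq:hom}, this gives
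\[
\sup_{\BB_{j+1}}|\mathcal B_*h|\le\rho\sup_{\BB_j}|h|,\qquad\sup_{\BB_{j+1}}\|\nabla\mathcal B_*h\|_F\le\rho\sup_{\BB_j}\|\nabla h\|_F .
\]
Hence $f_k=\sum_{j=0}^k(-\mathcal B_*)^jf$ satisfies the conditions of Step~1. The sum $(\mathrm{id}+\mathcal B_*)f_k$ telescopes and $f(\theta_0)=0$, so
\[
\E[1_{\mathcal G}f_k(\hat\theta)]=(-1)^k\mathcal B_*^{k+1}f(\theta_0)-\Prob(\mathcal G^c)f_k(\theta_0).
\]
Its modulus is at most $C\sqrt p\,\{\rho^{k+1}+\Prob(\mathcal G^c)\}=o(N^{-1/2})$. By \eqref{eq:fluct}, $f_k(\hat\theta)=\ip A{\J^{-1}s}+o_p(N^{-1/2})$.

\step{Step 4: Removing the localisation.}
Let $\mathcal Bh(\theta)=\E_\theta h(\hat\theta)-h(\theta)$ for $\theta\in\Theta$. The binomial theorem turns \eqref{eq:boot} into $\ip A{\check\theta_k-\theta_0}=\sum_{j=0}^k(-\mathcal B)^jf(\hat\theta)$. Clearly $|\mathcal B^jf|\le C2^j\sqrt p$ on $\Theta$. Let $t_j$ be the supremum of $|\mathcal B^jf-\mathcal B_*^jf|$ over the real points of $\BB_j$. Then $t_0=0$, and splitting the expectation according to $\mathcal G$ gives
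\[
t_{j+1}\le2t_j+C2^{j+1}\sqrt p\,\Prob(\mathcal G^c).
\]
So $t_j\le Cj2^j\sqrt p\exp(-\sqrt N)$, and $\sum_{j\le k}t_j=o(N^{-1/2})$ because $k=O(\log N)$. Since $\hat\theta\in\Theta_{r/2}$ on $\mathcal G$ for large $N$, this proves (b).

Finally, \eqref{eq:cauchy} gives $\tn{\partial_\theta F(\hat\theta,\hat M)+\J}\le C\delta$ on $\mathcal G$, which justifies the estimated variance.
\end{proof}

\subsection*{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{p:prim}]
We first verify Assumption~\ref{a:id}, and then solve $\J H=A$.

\step{Step 1: Identification.}
Put
\[
\Lambda=S(\Psi)^\top(\Omega\otimes I_n)S(\Psi)=\Omega\otimes I_n-\Omega\Psi^\top\otimes W-\Psi\Omega\otimes W^\top+\Psi\Omega\Psi^\top\otimes W^\top W .
\]
Given the past, $\vop Y_t$ has covariance matrix $\Lambda_0^{-1}$, and the residual at $\Gamma$ has mean $-\bar V_t(\Gamma-\Gamma_0)$. With $\Upsilon=\Lambda_0^{-1/2}\Lambda\Lambda_0^{-1/2}$,
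\[
Q(\theta_0)-Q(\theta)=\frac{\tr\Upsilon-\log\det\Upsilon-np}{2n}+\frac{\E\|\bar V(\Gamma-\Gamma_0)\Omega^{1/2}\|_F^2}{2N}.
\]
The eigenvalues of $\Upsilon$ lie in $(0,C]$, where $x-1-\log x\ge c(x-1)^2$. So the right side is at least $c$ times
\begin{equation}\label{eq:two}
n^{-1}\|\Lambda-\Lambda_0\|_F^2+N^{-1}\E\|\bar V(\Gamma-\Gamma_0)\|_F^2 .
\end{equation}
Under (W), applied to each $n\times n$ block, the first term is at least $(\|\Omega-\Omega_0\|_F^2+\|\Psi\Omega-\Psi_0\Omega_0\|_F^2)/K$. It thus controls $\Omega-\Omega_0$ and $\Psi-\Psi_0$. The second term then controls the other rows of $\Gamma-\Gamma_0$, by the triangle inequality, $\E\bar V^\top\bar V\preceq CNI$ and $\E Z^\top Z\succeq NI/K$. Under (V), the second term of \eqref{eq:two} controls $\Gamma-\Gamma_0$, and $\|\Omega-\Omega_0\|_F\le Cn^{-1/2}\|\Lambda-\Lambda_0\|_F+C\|\Psi-\Psi_0\|_F$. This proves Assumption~\ref{a:id}.

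\step{Step 2: A Schur complement.}
Replacing $Y$ by $Y\Omega_0^{1/2}$ changes the parameter by a linear map of $\VV$. This map, its inverse and their adjoints are bounded in $\tn{\cdot}$. We may therefore assume $\Omega_0=I_p$ and $\Psi_0=\Psi_*$, and we drop the subscript zero. Let $\Sigma$ be the Schur complement of $M_{ZZ}$ in $M_{VV}$. We claim that
\begin{equation}\label{eq:schur}
\Sigma\succeq n^{-1}\textstyle\sum_iR_i^\top R_i+c_1I_p
\end{equation}
for a constant $c_1>0$.

Let $G(z)=W(I_n-zW)^{-1}$. Its entries are rational functions without poles on the spectrum of $\Psi$. Row $i$ of $WY_t$, minus its conditional mean, is $\sum_jE_{t,j}G_{ij}(\Psi)$, where $E_{t,j}$ is row $j$ of $E_t$. This is uncorrelated with $\bar V_t$. Hence $\Sigma$ is the sum of $\Sigma_0=n^{-1}\sum_{i,j}G_{ij}(\Psi)^\top G_{ij}(\Psi)$ and the corresponding Schur complement in $N^{-1}\E\bar V^\top\bar V$.

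Orthogonal conjugation of $W$ does not change $\Sigma_0$. In computing it we may thus take $W$ upper triangular, with diagonal part $W_d$. Then $G_{ii}(\Psi)=R_i$, which proves \eqref{eq:schur} under (V). The off-diagonal part $G^\circ$ of $G$ satisfies
\[
(I_n-zW)G^\circ(z)(I_n-zW_d)=W-W_d .
\]
Substitute $z=\Psi$ in each entry and apply the result to $x\in\mathbb R^p$. The two outer factors act as bounded operators on the array of vectors $G^\circ_{ij}(\Psi)x$. Therefore
\[
C\sum_{i\ne j}\|G_{ij}(\Psi)x\|^2\ge\|W-W_d\|_F^2\|x\|^2=\tfrac12\|W-W^\top\|_F^2\|x\|^2 .
\]
Under (W) the right side is at least $n\|x\|^2/K$, which again gives \eqref{eq:schur}.

\step{Step 3: Reduction to the spatial block.}
Let $\J H=A$ with $\|A\|\le1$. Differentiating \eqref{eq:F}, and using $M_{VY}-M_{VV}\Gamma=\binom{g^\top}{0}$, gives
\[
M_{VV}H_\Gamma+\binom{n^{-1}\sum_iR_i^\top H_\Psi^\top R_i^\top-g^\top H_\Omega}{0}=A_\Gamma .
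\]
If $\Omega$ is scalar, then $\|H_\Omega\|=p^{-1/2}\|H_\Omega\|_F\le Cp^{-1/2}\|A\|_F\le C$ by Step~1. In this case put $\tilde R_i=R_i$ and $\tilde\Sigma=\Sigma$. If $\Omega$ is unrestricted, the remaining equation is $H_\Omega=2A_\Omega+gH_\Psi+H_\Psi^\top g^\top$. In this case put $\tilde R_i=R_i-g$ and $\tilde\Sigma=\Sigma-g^\top g$.

Eliminate the other rows of $H_\Gamma$, using $\|M_{ZZ}^{-1}\|\le C$. In both cases $\|H\|\le C(1+\|H_\Psi\|)$ and
\[
\Big\|\tilde\Sigma H_\Psi+n^{-1}\sum_i\tilde R_i^\top H_\Psi^\top\tilde R_i^\top\Big\|\le C,\qquad\tilde\Sigma\succeq\Sigma_*+c_1I_p,
\]
where $\Sigma_*=n^{-1}\sum_i\tilde R_i^\top\tilde R_i$. Define $K_i=n^{-1/2}\tilde\Sigma^{-1/2}\tilde R_i^\top$ and $\mathcal TH=\sum_iK_iH^\top K_i$. Then $(\mathrm{id}+\mathcal T)(\tilde\Sigma^{1/2}H_\Psi)$ has bounded spectral norm. It remains to bound $(\mathrm{id}+\mathcal T)^{-1}$ in that norm.

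\step{Step 4: Inversion.}
We have $\|\sum_iK_iK_i^\top\|\le1-\kappa$ for a constant $\kappa\in(0,1)$. The map $\mathcal T$ is self-adjoint, and $|\ip H{\mathcal TH}|\le\sum_i\|H^\top K_i\|_F^2\le(1-\kappa)\|H\|_F^2$. So $(\mathrm{id}+\mathcal T)^{-1}$ is bounded by $1/\kappa$ in the Frobenius norm. With $B_*=(\Sigma_*+c_1I_p)^{-1}$,
\[
\sum_iK_i^\top K_i\preceq\frac1n\sum_i\tilde R_iB_*\tilde R_i^\top=B_*\Sigma_*+\frac1n\sum_i[\tilde R_i,B_*\tilde R_i^\top],
\]
where brackets denote commutators. The $R_i$ commute with each other, and
\[
[R_i,R_j^\top]=R_iR_j^\top[\Psi,\Psi^\top]R_j^\top R_i,\qquad[\tilde R_i,B_*]=-B_*[\tilde R_i,\Sigma_*]B_* .
\]
The averaged commutator is therefore the image of $[\Psi,\Psi^\top]=N_1+N_2$ under a linear map with $\tn{\cdot}\le C$. It is symmetric, so we may take this map to have symmetric values. Choose $c_*$ so that the image of $N_1$ has norm at most $\kappa/2$. The image of $N_2$ has at most $C$ eigenvalues above $\kappa/2$. As $B_*\Sigma_*\preceq I_p$, there is an orthogonal projection $P_0$ of corank at most $C$ with $\|P_0\sum_iK_i^\top K_iP_0\|\le1+\kappa$.

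Let $\mathcal T_0H=(\mathcal TH)P_0$. Writing this as a block row times $I_n\otimes H^\top$ times a block column gives $\|\mathcal T_0H\|\le\sqrt{1-\kappa^2}\,\|H\|$. Let $\|A_1\|\le1$. Then $H_0=(\mathrm{id}+\mathcal T_0)^{-1}A_1$ has $\|H_0\|\le C$, and
\[
(\mathrm{id}+\mathcal T)^{-1}A_1=H_0-(\mathrm{id}+\mathcal T)^{-1}\{(\mathcal TH_0)(I_p-P_0)\}.
\]
The matrix in braces has bounded spectral norm and bounded rank, hence bounded Frobenius norm. Both terms on the right thus have bounded spectral norm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
By \eqref{eq:bias} it suffices to compute $\E\Psi^{[2]}$. We may take $Y=\Xi=\mathcal E$. Replace $\hat M$ by $M_0+u(\hat M-M_0)$ and expand the first-order conditions
\[
M_{VY}-M_{VV}\Gamma=\sigma^2\binom{g(\Psi)^\top}{0},\qquad\sigma^2=p^{-1}\tr(\Phi^\top M\Phi)
\]
in powers of $u$, using $g(\Psi)=w_{02}\Psi+w_{03}\Psi^2+\cdots$. By (W), $w_{11}\pm w_{02}\ge1/K$. The coefficients of $u$ in $\sigma^2$, $\Pi_1$ and $\Psi$ are $\varsigma=p^{-1}\tr\Delta(I_N)$,
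\[
\Pi^{[1]}=\frac T{T-1}\Delta(\LL^\top),\qquad\Psi^{[1]}=\Delta(P),\quad P=\frac{w_{11}\WW^\top-w_{02}\WW}{w_{11}^2-w_{02}^2}.
\]
The coefficient of $u^2$ in $\Psi$ solves
\begin{align*}
w_{11}\Psi^{[2]}+w_{02}\Psi^{[2]\top}={}&-\Delta(\WW^\top\WW)\Delta(P)-\Delta(\WW^\top\LL)\Pi^{[1]}\\
&-w_{03}\Delta(P^\top)^2-w_{02}\,\varsigma\,\Delta(P^\top).
\end{align*}
The formula for Gaussian fourth moments gives
\[
\E\Delta(P_1)\Delta(P_2)=\frac{p\tr(P_1P_2)+\tr(P_1P_2^\top)}{N^2}\,I_p,\qquad\E\varsigma\Delta(P^\top)=\frac{2\tr P}{pN^2}\,I_p=0 .
\]
Moreover, $\tr(\WW^\top\LL\LL^\top)=0$ and
\[
\frac{\tr(\WW^\top\WW P)}N=\frac{w_{12}}{w_{11}+w_{02}},\qquad\frac{\tr(P^2)}N=-\frac{w_{02}}{w_{11}^2-w_{02}^2}.
\]
Hence $\E\Psi^{[2]}=\{\beta p/N+O(1/N)\}I_p$, which proves the first claim.

By Theorem~\ref{t:boot}(a), $\sqrt N\ip A{\hat\theta-\theta_0}/v$ is the sum of an asymptotically standard normal variable and the non-random number $\{\beta+o(1)\}\sqrt m\,p/(v\sqrt N)$. As $c\le v\le C$, this number tends to zero if and only if $mp^2=o(N)$.
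\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bai and Chen(2026)]{BaiChen}
Bai, J. and Chen, J.~C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Chang and Kuchibhotla(2026)]{CK26}
Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint.

\bibitem[Eckardt and Otto(2025)]{EO}
Eckardt, M. and Otto, P. (2025). Spatiotemporal autoregressive models for areal compositional data. arXiv:2507.14389.

\bibitem[Egozcue et~al.(2003)]{Egozcue}
Egozcue, J.~J., Pawlowsky-Glahn, V., Mateu-Figueras, G., and Barcel\'o-Vidal, C. (2003). Isometric logratio transformations for compositional data analysis. \emph{Mathematical Geology}, 35:279--300.

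\bibitem[Gupta(2023)]{Gupta23}
Gupta, A. (2023). Efficient closed-form estimation of large spatial autoregressions. \emph{Journal of Econometrics}, 232:148--167. Theorem numbering as in arXiv:2008.12395.

\bibitem[Gupta and Robinson(2018)]{GR18}
Gupta, A. and Robinson, P.~M. (2018). Pseudo maximum likelihood estimation of spatial autoregressive models with increasing dimension. \emph{Journal of Econometrics}, 202:92--107.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hall and Martin(1988)]{HM88}
Hall, P. and Martin, M.~A. (1988). On bootstrap resampling and iteration. \emph{Biometrika}, 75:661--671.

\bibitem[Kelejian and Prucha(2001)]{KP01}
Kelejian, H.~H. and Prucha, I.~R. (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{Journal of Econometrics}, 104:219--257.

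\bibitem[Koltchinskii and Zhilova(2021)]{KZ21}
Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Annals of Statistics}, 49:2577--2610.

\bibitem[Lee(2004)]{Lee04}
Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica}, 72:1899--1925.

\bibitem[Nishii et~al.(2026)]{Nishii}
Nishii, R., Ohta, S., and Tanaka, S. (2026). Multivariate spatio-temporal regression with penalized model selection and an empirical application. arXiv:2608.19664.

\bibitem[Otto(2024)]{Otto24}
Otto, P. (2024). A multivariate spatial and spatiotemporal ARCH model. \emph{Spatial Statistics}, 60. arXiv:2204.12472.

\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, 16:356--366.

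\bibitem[Rudelson and Vershynin(2013)]{RV13}
Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electronic Communications in Probability}, 18(82):1--9.

\bibitem[Shi et~al.(2025)]{Shi25}
Shi, J. et~al. (2025). High-dimensional spatial autoregression with latent factors by diversified projections. arXiv:2509.00742.

\bibitem[Tsybakov(2009)]{Tsy}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2011)]{Ver11}
Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. \emph{Probability Theory and Related Fields}, 150:471--509.

\bibitem[Yang and Lee(2017)]{YL17}
Yang, K. and Lee, L.-F. (2017). Identification and QML estimation of multivariate and simultaneous equations spatial autoregressive models. \emph{Journal of Econometrics}, 196:196--214.

\bibitem[Yang and Lee(2019)]{YL19}
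Yang, K. and Lee, L.-F. (2019). Identification and estimation of spatial dynamic panel simultaneous equations models. \emph{Regional Science and Urban Economics}, 76:32--46.

\bibitem[Yang and Lee(2021)]{YL21}
Yang, K. and Lee, L.-F. (2021). Estimation of dynamic panel spatial vector autoregression: stability and spatial multivariate cointegration. \emph{Journal of Econometrics}, 221:337--367.

\bibitem[Yu et~al.(2008)]{Yu08}
Yu, J., de~Jong, R., and Lee, L.-F. (2008). Quasi-maximum likelihood estimators for spatial dynamic panel data with fixed effects when both $n$ and $T$ are large. \emph{Journal of Econometrics}, 146:118--134.

\bibitem[Zhu et~al.(2020)]{Zhu20}
Zhu, X., Huang, D., Pan, R., and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. \emph{Journal of Econometrics}, 215:591--606.

\end{thebibliography}
\end{document}
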